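\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}

\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{\bf Random Planted Forests: Optimal Rates for Every Interaction Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random planted forests estimate a regression function by a sum of components, each depending on at most $r$ covariates. For twice differentiable components, an idealized version of the algorithm is known to achieve the optimal rate if $r\le 2$, in the $L_1$ norm and up to a logarithmic factor. For $r\ge3$ the known rate is $n^{-1/(r+1)}$, while the optimal one is $n^{-2/(r+4)}$. We close this gap for every $r$. If the leaves have side lengths of a common order and the law of the partitions is translation invariant, the forest achieves the optimal rate up to a logarithmic factor. The partitions are otherwise arbitrary. If the components of a tree share their split points, the logarithmic factor disappears and one derivative of the design marginals suffices. With narrower leaves near the boundary, both results hold in the $L_2$ norm on the whole cube. The proofs do not require consistency of $2r$-dimensional histograms, which was the obstacle in earlier work.
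\end{abstract}

\section{Introduction}

Tree ensembles are among the most accurate methods for tabular data. However, a fitted ensemble is hard to read, and its error bounds usually deteriorate quickly with the number $d$ of covariates. Structured nonparametric models address both problems. Here the structure is a bound $r\le d$ on the number of covariates that may interact. Put $T_r=\{t\subseteq\{1,\dots,d\}: 1\le |t|\le r\}$ and $x_t=(x_k)_{k\in t}$.

\begin{condition}[BI($r$)]\label{c:bi}
The regression function has the form $m(x)=\sum_{t\in T_r}m_t(x_t)$.
\end{condition}

If the components have two bounded derivatives, the optimal rate of convergence is $n^{-2/(r+4)}$ for every fixed $d$ \citep{stone82,stone94}. The random planted forest (rpf) of \citet{hmm} is a tree ensemble designed for this model. A planted tree has leaves for each $t\in T_r$ and fits them to the current residuals. A forest averages many such trees. The main theorem of \citet[Theorem 4.2]{hmm} treats an idealized version, in which the splits are not driven by the responses. For leaves with side lengths of order $h$ that are placed symmetrically on average, the authors deduce an $L_1$ error of order
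\begin{equation}\label{eq:old}
h^2+h\,(nh^{2r})^{-1/2}+(nh^r)^{-1/2},
\end{equation}
up to logarithmic factors. This is optimal for $r\le2$. For $r\ge3$ the best choice of $h$ gives only $n^{-1/(r+1)}$. The middle term in \eqref{eq:old} arises because the updates are treated as integral operators whose kernels are histograms in up to $2r$ dimensions. For $r\ge4$ these histograms are inconsistent at the optimal $h$, and the authors explain that their method then breaks down.

We show that the middle term is not needed. Theorem \ref{th:1} gives the rate $n^{-2/(r+4)}$, up to a logarithmic factor, for every $r$ and for general translation invariant partitions. Theorem \ref{th:2} gives this rate without any logarithmic factor when the components of a tree share their split points. Both theorems have an $L_1$ version and an $L_2$ version on the whole cube. Theorem \ref{th:3} allows an arbitrary initial phase of growth on the shared split points.

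That averaging over random partitions reduces the bias from $h$ to $h^2$ goes back to the averaged shifted histogram of \citet{scott}. For forests it was established by \citet{arlot}, by \citet{mourtada} for Mondrian partitions and by \citet{oreilly} for other stationary tessellations. \citet{cattaneo} treat higher smoothness by debiasing. In these papers a tree is a leaf average on one partition, and the rates do not exploit BI($r$). Tree methods that do exploit additive structure have been analysed for smoothness at most one by \citet{rockova}, \citet{figs} and \citet{park}. \citet{linero} reach higher smoothness by replacing the splits with smooth functions. The recent rates of \citet{vu} and \citet{mahler} concern other function classes, defined by spectral conditions or by mixed derivatives. Outside tree methods, optimal rates are classical for splines \citep{stone94,huang} and, if $r=1$, for smooth backfitting \citep{mln}. We know of no earlier result that gives the rate $n^{-2/(r+4)}$ for an average of piecewise constant trees when $3\le r<d$.

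A planted tree is harder to study than a leaf average. As \citet{hmm} observe, its residual results from a long product of projections. These projections are dependent and do not commute, so the bias cannot be read off from a kernel. Our analysis has three steps. First, such a product is stable in the supremum norm, up to a power of its length. Second, translating the partitions by $O(h)$ translates the approximation error, up to a term of nearly order $h^2$, and this forces the first order bias to cancel. Third, the sampling error can be bounded using only the counts in single leaves, which have dimension at most $r$.

In summary, idealized random planted forests are rate optimal for every interaction bound. Like the earlier theory, ours does not cover final partitions chosen by the CART criterion.

\section{Random Planted Forests}

\subsection{Notation on Trees}

A \textit{partition of type} $t\in T_r$ is a finite partition of $[0,1]^d$ into boxes that restrict only the coordinates in $t$. Its elements $\I$ are called \textit{leaves}. By the sides of a leaf we mean its sides in the coordinates in $t$.

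We observe $Y_i=m(X_i)+\varepsilon_i$ with $X_i\in[0,1]^d$, $i=1,\dots,n$. The law of $X_i$ is $P$ and $\|\cdot\|_q$ is the norm of $L_q(P)$. We write $P_n$ for the empirical measure and $\|\cdot\|_n$ for the empirical $L_2$ norm.

\subsection{Setup}\label{s:setup}

A tree is built in steps $j=1,\dots,K$. Step $j$ has a nonrandom type $t_j$ and a partition of that type. The steps are grouped into $J$ consecutive \textit{sweeps}. Each sweep visits every type once, in any order, so that $K=J|T_r|$. Let $\widehat\Pi_j$ map a variable to the function that equals its sample average on each leaf of step $j$, and zero on leaves without observations. The tree estimator $\widehat m^K$ is defined by
\begin{equation}\label{eq:update}
\widehat m^0=0,\qquad \widehat m^j=\widehat m^{j-1}+\widehat\Pi_j(Y-\widehat m^{j-1}).
\end{equation}
The increment is credited to the component $t_j$. The forest estimator is the average $\widehat m=V^{-1}\sum_{v=1}^V\widehat m^{K,v}$ of $V$ trees. It satisfies BI($r$).

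If the partitions of each type are nested and no leaf is empty, \eqref{eq:update} is the update of the idealized rpf in \citet[Section 4]{hmm}. In that case consecutive updates of one type have the same effect as the last of them alone. One of our steps can therefore stand for a whole run of single splits of the same type. A step may also leave the partition of its type unchanged.

Split points are placed on one of two scales, indexed by $q\in\{1,2\}$:
\[
F_1(u)=u,\qquad F_2(u)=3u^2-2u^3,\qquad u\in[0,1].
\]
Let $h$ be a bandwidth and $\kappa(u)=\min\{\max\{u,h\},1-h\}$. A tree is specified by $\theta=(\mathcal A_1,\dots,\mathcal A_K)$, where $\mathcal A_j$ is a partition of $\mathbb R^{t_j}$ into half-open boxes, called \textit{cells}. Two points $x$ lie in the same leaf of step $j$ if their vectors
\[
\big(\kappa(F_q^{-1}(x_k))\big)_{k\in t_j}
\]
lie in the same cell of $\mathcal A_j$. The map $\kappa$ suppresses splits too close to the boundary. For $q=1$ we get the setting of \eqref{eq:old}. For $q=2$ the leaves narrow towards the boundary, from width of order $h$ to width of order $h^2$. This spacing is familiar from polynomial approximation \citep{ditzian}.

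\section{Theoretical properties}

\subsection{Main results}

The $C^l$ norm of a function is the largest supremum norm of its partial derivatives of order at most $l$, which are assumed continuous. Fix constants $B\ge1$, $c_0\in(0,1]$ and $C_1>0$.

\begin{condition}\label{c:model}
The pairs $(X_i,\varepsilon_i)$ are i.i.d.\ with $E[\varepsilon_i|X_i]=0$ and $E[\varepsilon_i^2|X_i]\le B$. We have $\|m_t\|_{C^2}\le B$ for $t\in T_r$. The law $P$ has a density $p$ with $1/B\le p\le B$. Its marginal densities satisfy $\|p_t\|_{C^1}\le B$ for $t\in T_{2r}$.
\end{condition}

\begin{condition}\label{c:trees}
The configurations $\theta^1,\dots,\theta^V$ are i.i.d.\ and independent of the data. Moreover, $n^{-1/r}\le h\le1/10$ and $C_0\log n\le J\le C_1(\log n)^2$, where $C_0=C_0(d,B)$ is defined after Lemma \ref{l:contr}.
\end{condition}

Some assumption on the randomization is necessary. If all trees use the same partitions, the forest is a single tree, whose approximation error is in general of order $h$. For $a\in\mathbb R^d$, let $\theta+a$ be obtained by translating each $\mathcal A_j$ by $a_{t_j}$.

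\begin{condition}\label{c:stat}
All cells have side lengths in $[c_0h,h]$. For every $a\in\mathbb R^d$, the configuration $\theta+a$ has the same law as $\theta$.
\end{condition}

This condition takes the place of the symmetry assumption behind \eqref{eq:old}. The partitions of different types may be independent, or dependent in any way. Any splitting scheme with such side lengths can be made to satisfy it by one uniform random shift, see Appendix \ref{s:example}. The first theorem also uses second derivatives of the marginals, as do \citet{hmm}.

\begin{condition}\label{c:smooth}
We have $\|p_t\|_{C^2}\le B$ for $t\in T_{2r}$.
\end{condition}

Throughout, $C$ denotes positive constants that depend only on $d,B,c_0,C_1$. Their values may differ between occurrences.

\begin{theorem}\label{th:1}
Let $1\le r\le d$ and $q\in\{1,2\}$. Under Conditions \ref{c:bi}--\ref{c:smooth}, the forest grown on the scale $F_q$ satisfies
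\[
E\|\widehat m-m\|_q^2\le C(\log n)^C\Big(h^4+\frac{h^2}{V}+\frac1{nh^r}\Big).
\]
\end{theorem}

The proof is given in Section \ref{s:p1}. With $h=n^{-1/(r+4)}$ and $V\ge h^{-2}$, the error is of order $n^{-2/(r+4)}$ up to a logarithmic factor. Compared with \eqref{eq:old}, the exponent improves from $1/4$ to $2/7$ for $r=3$ and from $1/5$ to $1/4$ for $r=4$. For large $r$ it almost doubles.

We now remove the logarithmic factor for trees that draw one set of split points per covariate and use it for all types. This is a special case of Condition \ref{c:stat}.

\begin{condition}\label{c:grid}
There is a vector $U$, uniformly distributed on $[0,h]^d$, such that each $\mathcal A_j$ is the product grid with split points $U_k+h\mathbb Z$, $k\in t_j$.
\end{condition}

\begin{theorem}\label{th:2}
Let $1\le r\le d$, $q\in\{1,2\}$ and $h=n^{-1/(r+4)}$. Under Conditions \ref{c:bi}--\ref{c:trees} and \ref{c:grid}, the forest grown on the scale $F_q$ satisfies $E\|\widehat m-m\|_q^2\le C(h^4+h^2/V)$. In particular, if $V\ge n^{2/(r+4)}$, then
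\[
E\|\widehat m-m\|_q^2\le C\,n^{-4/(r+4)}.
\]
\end{theorem}

The proof is given in Section \ref{s:p2}. The model contains a $C^2$ ball of functions of $x_1,\dots,x_r$, with uniform design and Gaussian errors. By the lower bound of \citet{stone82}, no estimator converges uniformly faster than $n^{-2/(r+4)}$ on this class, in $L_1$ or in $L_2$. Thus Theorem \ref{th:2} is minimax optimal up to the constant. If components are identified by the ANOVA decomposition with respect to Lebesgue measure, the bounds of both theorems also hold for each component, because that decomposition is bounded on $L_q(P)$.

Our conditions are explicit, whereas \citet{hmm} use high-level conditions on histograms. The two sets of conditions are not nested. Theirs permit partitions that depend on the covariates, and coarse partitions in the early steps. We do not know whether Theorem \ref{th:1} extends to coarse early steps. With shared split points, the early steps are irrelevant.

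\begin{theorem}\label{th:3}
For $q=1$, Theorem \ref{th:2} remains true if each tree starts \eqref{eq:update} from an arbitrary, possibly data dependent, function $\widehat m^0=\sum_{t\in T_r}\widehat m^0_t$, provided that $\widehat m^0_t$ is constant on that tree's leaves of type $t$ and $\|\widehat m^0\|_\infty\le n^2\|Y\|_n$.
\end{theorem}

For example, $\widehat m^0$ may come from up to $n$ splits of the practical rpf algorithm, with the CART criterion restricted to the split points of the tree. The final sweeps erase the influence of this phase.

\subsection{Proof of Theorem \ref{th:1}}\label{s:p1}

We write $a\preceq b$ for $a\le C(\log n)^Cb$. In particular $K\preceq1$. Let $\mathcal H_t$ be the space of square integrable functions of $x_t$ and $\mathcal H=\sum_{t\in T_r}\mathcal H_t$. We first show that smooth marginals are as good as a smooth density.

\begin{lemma}\label{l:dens}
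Let $l\in\{1,2\}$, $1/B\le p\le B$ and $\|p_t\|_{C^l}\le B$ for $t\in T_{2r}$. There is a density $\tilde p$ with the same marginals of order at most $2r$ such that $1/(2B)\le\tilde p\le2B$ and $\|\tilde p\|_{C^l}\le C$.
\end{lemma}

\begin{proof}
Let $M_k$ integrate out coordinate $k$, and put
\begin{equation}\label{eq:anova}
L_s=\prod_{k\in s}(I-M_k)\prod_{k\notin s}M_k,\qquad L=\sum_{|s|\le2r}L_s .
\end{equation}
Then $Lg$ is a fixed linear combination of the marginals of $g$ of order at most $2r$, and it shares these marginals with $g$. Extend $p$ evenly and $2$-periodically in each coordinate. Convolve in each coordinate with a smooth even probability density supported on $[-\lambda,\lambda]$, and call the result $p^\lambda$. This operation commutes with each $M_k$. The marginals of $p$ are Lipschitz, so $\|L(p-p^\lambda)\|_\infty\le C\lambda$. Take $\tilde p=p^\lambda+L(p-p^\lambda)$ with a sufficiently small constant $\lambda$.
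\end{proof}

Inner products on $\mathcal H$ depend only on marginals of order at most $2r$. Hence so do orthogonal projections onto subspaces of $\mathcal H_t$, when applied to elements of $\mathcal H$. The $L_q$ norms for $p$ and $\tilde p$ are equivalent. In statements about such projections we may therefore replace $p$ by $\tilde p$.

From now on we use the coordinates $u_k=F^{-1}(x_k)$, where $F=F_q$, and keep the symbols $X_i,P,m,p$ for the transformed objects. Then
\[
P(\mathrm du)=p(u)\,\mu(\mathrm du),\qquad \mu(\mathrm du)=\prod_{k=1}^dF'(u_k)\dd u ,
\]
and all smoothness bounds hold with $C$ in place of $B$. The leaves have sides in $[c_0h,2h]$, so each step has at most $Ch^{-r}$ leaves. Put $\delta(u_k)=\min(u_k,1-u_k)$. Since $F'$ is within constant factors of $\delta^{q-1}$, a leaf $\I$ of type $t$ satisfies
\begin{equation}\label{eq:vol}
P(\I)\ge C^{-1}\prod_{k\in t}h\,(\delta(u_k)+h)^{q-1}\qquad\text{for all }u\in\I .
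\end{equation}

Let $\Pi_j$ be the conditional expectation under $P$ given the partition of step $j$. Let $\Pi_j^0$ be the conditional expectation given $u_{t_j}$. Put $\Psi_j=I-\Pi_j$, $\Psi_j^0=I-\Pi^0_j$ and
\[
f_j=\Psi_j\cdots\Psi_1m,\qquad f_j^0=\Psi^0_j\cdots\Psi^0_1m .
\]
Thus $f_j$ is the residual of a tree fitted to an infinite sample. It depends on $\theta$, while $f_j^0$ is nonrandom. The next lemma is a standard argument for subspace correction methods, see \citet{xu}. We include it because we need constants that do not depend on the grid.

\begin{lemma}\label{l:contr}
Let $\mathcal G_t$, $t\in T_r$, be either the spaces $\mathcal H_t$ or their subspaces of functions that are constant on the boxes of one product grid. Equip $\mathcal G=\sum_t\mathcal G_t$ with an inner product whose squared norm $\|g\|^2$ is within a factor $2B$ of $\int g^2\dd\mu$. Every $g\in\mathcal G$ can be written as $\sum_tg_t$ with $g_t\in\mathcal G_t$ and $\|g_t\|\le C\|g\|$. Moreover, there is $\gamma=\gamma(d,B)\in[1/2,1)$ such that the product, in any order, of the projections onto the orthogonal complements of the $\mathcal G_t$ has norm at most $\gamma$ on $\mathcal G$.
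\end{lemma}

\begin{proof}
Define $L_s$ as in \eqref{eq:anova}, but integrate with respect to the factors of $\mu$. These operators are orthogonal projections in $L_2(\mu)$ and preserve functions that are constant on a product grid. For $g\in\mathcal G$ we have $g=\sum_{|s|\le r}L_sg$. Adding the constant $L_\emptyset g$ to any other term gives the decomposition.

Number the types $t_1,\dots,t_N$ in the order of application, and let $g=g^0,g^1,\dots,g^N$ be the iterates. By Pythagoras' theorem,
\[
\beta^2:=\|g\|^2-\|g^N\|^2=\sum_i\|g^i-g^{i-1}\|^2 .
\]
Hence $\|g-g^i\|\le\sqrt N\beta$. Since $g^i$ is orthogonal to $g_{t_i}$, we get $\|g\|^2=\sum_i\langle g-g^i,g_{t_i}\rangle\le C\beta\|g\|$. Thus $\|g^N\|^2\le(1-C^{-2})\|g\|^2$, where $C$ depends only on $d$ and $B$.
\end{proof}

We set $C_0=3/\log(1/\gamma)$. Then $\gamma^J\le n^{-3}$, and
\begin{equation}\label{eq:f0}
\|f_K^0\|_2\le Cn^{-3}\le Ch^2 .
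\end{equation}

A single $\Psi_j$ can almost double the supremum norm. The resulting bound $2^K$ for a product is too large for our purposes. The following lemma replaces it by a power of $K$.

\begin{lemma}\label{l:stab}
Take at most $K$ partitions, of any types in $T_r$ and in any order, with sides in $[c_0h,2h]$. The product of the corresponding operators $\Psi$ has norm at most $CK^{2r+1}$ for each of $\|\cdot\|_\infty$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The same holds for any product of at most $K$ operators $\Psi^0_j$.
\end{lemma}

\begin{proof}
The claim for $\|\cdot\|_2$ is clear. Number the factors $\Psi_1,\Psi_2,\dots$, with types $t_1,t_2,\dots$. Let $\|\varphi_0\|_\infty\le1$ and $\varphi_j=\Psi_j\varphi_{j-1}$. For $|s|\le r$ and $u\in[0,1]^d$, define shrinking slabs and local norms by
\begin{align*}
Q_j(s,u)&=\{w\in[0,1]^d:|w_k-u_k|\le2h(K-j)\text{ for all }k\in s\},\\
N_j(s)&=\sup_u\ \mu(Q_0(s,u))^{-1/2}\,\|\one_{Q_j(s,u)}\varphi_j\|_2 .
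\end{align*}
Then $N_0(s)\le C$ and $N_j(\emptyset)\le1$.

Suppose $s\subseteq t_j$. The union of the leaves of step $j$ that meet $Q_j(s,u)$ is contained in $Q_{j-1}(s,u)$. Multiplication by its indicator commutes with $\Pi_j$ and $\Psi_j$. Therefore
\begin{equation}\label{eq:local}
\max\big\{\|\one_{Q_j(s,u)}\Psi_j\varphi_{j-1}\|_2,\ \|\one_{Q_j(s,u)}\Pi_j\varphi_{j-1}\|_2\big\}\le\|\one_{Q_{j-1}(s,u)}\varphi_{j-1}\|_2 .
\end{equation}
In particular $N_j(s)\le N_{j-1}(s)$.

Suppose $s\not\subseteq t_j$, and put $s'=s\cap t_j$. The function $\Pi_j\varphi_{j-1}$ does not depend on the coordinates in $s\setminus s'$. As $P$ is comparable to the product measure $\mu$,
\[
\|\one_{Q_j(s,u)}\Pi_j\varphi_{j-1}\|_2^2\le C\mu(Q_0(s\setminus s',u))\,\|\one_{Q_j(s',u)}\Pi_j\varphi_{j-1}\|_2^2 .
\]
Applying \eqref{eq:local} to $s'$ gives $N_j(s)\le N_{j-1}(s)+CN_{j-1}(s')$. Since $|s'|<|s|$, induction on $|s|$ yields $N_j(s)\le CK^{|s|}$ for all $j$.

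Let $\I$ be the leaf of step $j$ that contains $u$. Then $\I\subseteq Q_{j-1}(t_j,u)$. Also
\[
\mu(Q_0(t_j,u))\le C\prod_{k\in t_j}Kh\,(\delta(u_k)+Kh)^{q-1}\le CK^{2r}P(\I)
\]
by \eqref{eq:vol}. The Cauchy--Schwarz inequality gives
\[
|\Pi_j\varphi_{j-1}(u)|\le P(\I)^{-1/2}\|\one_\I\varphi_{j-1}\|_2\le CK^rN_{j-1}(t_j)\le CK^{2r}.
\]
Summing the increments $\varphi_j-\varphi_{j-1}=-\Pi_j\varphi_{j-1}$ proves the claim for $\|\cdot\|_\infty$. The adjoint of the product is the reversed product, so the claim for $\|\cdot\|_1$ follows by duality.

This argument holds for every $h\le1/10$, with a bound that does not involve $h$. Along dyadic grids of type $t_j$ with mesh tending to zero, the conditional expectations converge strongly in $L_1(P)$ to $\Pi_j^0$. Hence the $L_1$ bound passes to products of the $\Psi^0_j$, and duality gives the $L_\infty$ bound.
\end{proof}

In the next three lemmas we assume $\|p\|_{C^2}\le C$, as Lemma \ref{l:dens} permits. Put $z_j=f_j-f_j^0$ and $g_j=\Pi_j^0f^0_{j-1}$. Since $\Pi_j\Pi_j^0=\Pi_j$, we have
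\begin{equation}\label{eq:z}
z_0=0,\qquad z_j=\Psi_j(z_{j-1}+g_j).
\end{equation}

\begin{lemma}\label{l:first}
For all $j$ and $\theta$, we have $\|g_j\|_{C^2}\preceq1$, $\|\Psi_jg_j\|_\infty\preceq h$ and $\|z_j\|_\infty\preceq h$.
\end{lemma}

\begin{proof}
Lemma \ref{l:stab} gives $\|f_j^0\|_\infty\preceq1$. Let $\partial^\alpha$ be a partial derivative of order one or two. If it involves a coordinate outside $t_j$, then $\partial^\alpha f_j^0=\partial^\alpha f^0_{j-1}$. Otherwise, note that $\Pi_j^0$ integrates out the other coordinates against the weight $p/p_{t_j}$, whose $C^2$ norm is bounded. Leibniz' rule then gives
\[
\|\partial^\alpha f_j^0-\Psi_j^0\partial^\alpha f^0_{j-1}\|_\infty\le C\|f^0_{j-1}\|_{C^{|\alpha|-1}} .
\]
Thus $\partial^\alpha f_j^0$ is a sum of at most $K+1$ terms. Each is a product of operators $\Psi^0_i$ applied to $\partial^\alpha m$ or to one of these remainders. Using Lemma \ref{l:stab} first for $|\alpha|=1$ and then for $|\alpha|=2$, we get $\|f_j^0\|_{C^2}\preceq1$. The same follows for $g_j=f^0_{j-1}-f^0_j$. As $g_j$ depends only on $u_{t_j}$, its oscillation on a leaf of step $j$ is $\preceq h$. This is the second claim. The third follows from \eqref{eq:z} and Lemma \ref{l:stab}.
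\end{proof}

We now show that translating the partitions translates $z_j$, up to an error of second order. For $a\in[-h,h]^d$, write $\tau f(u)=f(u+a\bmod1)$ and
\[
y_j=y_j^{\theta,a}=\tau z_j^{\theta+a}-z_j^\theta .
\]
Let $\pi=p\prod_kF'(u_k)$ be the Lebesgue density of $P$, with marginals $\pi_t$. For $t\in T_r$ put
\[
\omega_t(u)=\sum_{k\in t}\min\{1,h/\delta(u_k)\}.
\]
Then $\omega_t\ge h$. Since $F'\le C\delta^{q-1}$, integration gives $\|\omega_t\|_q\le Ch\log(1/h)\preceq h$. We call $u$ \textit{interior} for $t$ if $\delta(u_k)>4h$ for all $k\in t$. At all other points $\omega_t\ge1/4$.

If $\delta(w_k)\ge3h$ for all $k\in t$, then
\begin{equation}\label{eq:pi}
\int|\tau\pi-\pi|(w)\dd w_{-t}\le C\omega_t(w)\pi_t(w_t),
\end{equation}
where $w_{-t}$ collects the coordinates outside $t$. To see this, split $\pi$ into two factors. The factor $\prod_{k\in t}F'(w_k)$ is comparable to $\pi_t$, and its relative change under $\tau$ is at most $C\omega_t(w)$. The other factor is bounded and Lipschitz. It changes by at most $Ch$, except where the reduction modulo one is active. That happens for a set of $w_{-t}$ of measure at most $dh$.

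\begin{lemma}\label{l:shift}
For all $j$, $\theta$ and $a\in[-h,h]^d$, we have $\|y_j^{\theta,a}\|_q\preceq h^2$.
\end{lemma}

\begin{proof}
Mark objects belonging to $\theta+a$ with a prime, and put $t=t_j$. By \eqref{eq:z}, $y_j=\Psi_jy_{j-1}+\rho_j$, where
\[
\rho_j=(\Pi_j\tau-\tau\Pi_j')z'_{j-1}+\tau\Psi'_jg_j-\Psi_jg_j .
\]
By Lemma \ref{l:stab} it suffices to show $|\rho_j|\preceq h\,\omega_t$. Lemma \ref{l:first} gives $\|\rho_j\|_\infty\preceq h$. This settles all points that are not interior.

Let $u$ be interior, and let $A$ be the cell of $\mathcal A_j$ containing $u_t$. The map $\kappa$ affects neither $A$ nor $A+a_t$. So the leaf of $u$ under $\theta$ is $\I=\{w:w_t\in A\}$, and the leaf of $u+a\bmod1$ under $\theta+a$ is $\{w:w_t\in A+a_t\}$. Let $\nu$ and $\nu'$ be the probability measures on $\I$ with densities proportional to $\pi$ and $\tau\pi$. For bounded $f$,
\[
(\Pi_j\tau f)(u)=\int\tau f\dd\nu,\qquad(\tau\Pi'_jf)(u)=\int\tau f\dd\nu' .
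\]
On $\I$ the bound \eqref{eq:pi} applies and $\omega_t\le2\omega_t(u)$. Therefore
\[
|\nu-\nu'|(\I)\le2\,\frac{\int_\I|\tau\pi-\pi|}{\int_\I\pi}\le C\omega_t(u).
\]
Now
\begin{align*}
\rho_j(u)={}&\int\big\{\tau z'_{j-1}+\tau g_j-\tau g_j(u)\big\}\dd(\nu-\nu')\\
&+\int\big\{(\tau g_j-g_j)(u)-(\tau g_j-g_j)\big\}\dd\nu .
\end{align*}
By Lemma \ref{l:first}, the first integrand is $\preceq h$ in absolute value on $\I$. The second is a second difference of $g_j$, a function of $w_t$ alone, with increments of size $O(h)$. It is $\preceq h^2$ in absolute value. Hence $|\rho_j(u)|\preceq h\,\omega_t(u)$.
\end{proof}

Translation invariance enters only in the next lemma. The exchange of two points in its proof is the mass transport argument for stationary partitions, see for example \citet{last}.

\begin{lemma}\label{l:bias}
We have $\|Ez_K\|_q\preceq h^2$.
\end{lemma}

\begin{proof}
Put $b_j=Ez_j$. By \eqref{eq:z}, $b_j-b_{j-1}$ depends only on $u_{t_j}$, so it is annihilated by $\Psi^0_j$. Thus
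\[
b_j=\Psi_j^0b_{j-1}+\Pi_j^0b_j .
\]
By Lemma \ref{l:stab} it suffices to prove $\|\Pi_j^0b_j\|_q\preceq h^2$.

Put $t=t_j$ and $G^\theta(u_t)=\int z_j^\theta\pi\dd u_{-t}$, so that $\Pi_j^0b_j=EG^\theta/\pi_t$. Let $k^\theta(u_t,w_t)$ be the reciprocal of the volume of the cell of $\mathcal A_j$ containing $u_t$ if $w_t$ lies in the same cell, and zero otherwise. Then $k^\theta$ is symmetric, integrates to one in each argument, and is at most $Ch^{-|t|}$.

Fix an interior $u$. Below, $a$ ranges over $[-h,h]^t$ and is extended by zeros to $\mathbb R^d$. Since $\Pi_jz_j=0$, the function $G^\theta$ integrates to zero over the cell of $u_t$. For each fixed $a$ we may replace $\theta$ by $\theta+a$ in an expectation. This gives
\begin{align*}
0&=\int E\big[k^\theta(u_t,u_t+a)\,G^\theta(u_t+a)\big]\dd a\\
&=\int E\big[k^\theta(u_t-a,u_t)\,G^{\theta+a}(u_t+a)\big]\dd a .
\end{align*}
As $\int k^\theta(u_t-a,u_t)\dd a=1$, we obtain
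\[
EG^\theta(u_t)=-\int E\big[k^\theta(u_t-a,u_t)\{G^{\theta+a}(u_t+a)-G^\theta(u_t)\}\big]\dd a .
\]
The difference in braces equals
\[
\int y_j^{\theta,a}\,\pi\dd u_{-t}+\int\tau z_j^{\theta+a}\,(\tau\pi-\pi)\dd u_{-t}.
\]
We divide by $\pi_t(u_t)$ and use \eqref{eq:pi} and Lemma \ref{l:first} to get
\[
|\Pi_j^0b_j(u)|\preceq h^{-|t|}\int E|\Pi_j^0y_j^{\theta,a}(u)|\dd a+h\,\omega_t(u).
\]
This bound also holds if $u$ is not interior, because $\|b_j\|_\infty\preceq h$. The operator $\Pi_j^0$ is a contraction on $L_q(P)$. Minkowski's inequality and Lemma \ref{l:shift} complete the proof.
\end{proof}

We turn to the sampling error. We return to the true density and condition on $\theta$. Put $\Lambda=64\log n$. Let $\Omega$ be the event that $P_n(\I)\ge P(\I)/2$ for all leaves, of all steps, with $P(\I)\ge\Lambda/n$. For one such leaf, Chernoff's inequality bounds the failure probability by $\exp(-nP(\I)/8)\le n^{-8}$. There are at most $CKn$ leaves, so $\Omega^c$ has probability at most $Cn^{-6}$. On $\Omega$, every leaf that contains an observation satisfies $P(\I)\le\Lambda P_n(\I)$.

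The empirical norm of the residuals in \eqref{eq:update} does not increase. So each increment has empirical norm at most $\|Y\|_n$ and supremum norm at most $\sqrt n\|Y\|_n$. Since $\Omega$ depends only on the covariates, this gives
\begin{equation}\label{eq:crude}
\|\widehat m^K\|_\infty\le K\sqrt n\|Y\|_n,\qquad E\big[(1+\|\widehat m^K\|_\infty^2)\one_{\Omega^c}\big]\le Cn^{-4}.
\end{equation}

The next lemma replaces the analysis of $2r$-dimensional histograms. It involves no intersections of leaves of different types. Let $\mathcal E_j$ be the union of the leaves of step $j$ without observations.

\begin{lemma}\label{l:comp}
Let $\phi_j$ be any functions, possibly data dependent, that are constant on the leaves of step $j$. Put $\widetilde m^j=\phi_1+\dots+\phi_j$ and $\zeta_j=\widehat\Pi_j(Y-\widetilde m^j)$. On $\Omega$,
\[
\|\widehat m^K-\widetilde m^K\|_2^2\le8\Lambda K\sum_{j=1}^K\|\zeta_j\|_n^2+2K\sum_{j=1}^K\|\phi_j\one_{\mathcal E_j}\|_2^2 .
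\]
\end{lemma}

\begin{proof}
Put $D_j=\widehat m^j-\widetilde m^j$. By \eqref{eq:update},
\[
D_j-D_{j-1}=\xi_j-\phi_j\one_{\mathcal E_j},\qquad\xi_j=\zeta_j-\widehat\Pi_jD_{j-1}.
\]
At the sample points, $D_j=(I-\widehat\Pi_j)D_{j-1}+\zeta_j$, and the two terms are empirically orthogonal. Thus
\[
\|D_j\|_n^2=\|D_{j-1}\|_n^2-\|\widehat\Pi_jD_{j-1}\|_n^2+\|\zeta_j\|_n^2 .
\]
Summing and using $D_0=0$ gives $\sum_j\|\widehat\Pi_jD_{j-1}\|_n^2\le\sum_j\|\zeta_j\|_n^2$. Hence $\sum_j\|\xi_j\|_n^2\le4\sum_j\|\zeta_j\|_n^2$. Each $\xi_j$ is constant on the leaves of step $j$ and vanishes on $\mathcal E_j$. So $\|\xi_j\|_2^2\le\Lambda\|\xi_j\|_n^2$ on $\Omega$. Now sum the increments of $D_j$ and apply the Cauchy--Schwarz inequality.
\end{proof}

Put $\Delta_j=\Pi_jf_{j-1}$ and $R_j=\varepsilon+f_j(X)$, where $(X,\varepsilon)$ is a generic observation. By Lemma \ref{l:stab}, $\|f_j\|_\infty\preceq1$ and $\|\Delta_j\|_\infty\preceq1$. For each leaf $\I$ of step $j$ we have $E[R_j|X\in\I]=0$. Conditioning on which observations fall into $\I$ gives
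\begin{equation}\label{eq:leaf}
\begin{aligned}
E\|\one_\I\widehat\Pi_jR_j\|_n^2&\le n^{-1}E[R_j^2|X\in\I]\preceq n^{-1},\\
E\|\Delta_j\one_{\I\cap\mathcal E_j}\|_2^2&\preceq P(\I)(1-P(\I))^n\le n^{-1}.
\end{aligned}
\end{equation}
Apply Lemma \ref{l:comp} with $\phi_j=\Delta_j$, so that $\widetilde m^j=m-f_j$ and $\zeta_j=\widehat\Pi_jR_j$. Summing \eqref{eq:leaf} over the leaves and using \eqref{eq:crude}, we obtain
\begin{equation}\label{eq:samp}
E\|\widehat m^K-m+f_K\|_2^2\preceq(nh^r)^{-1},
\end{equation}
uniformly in $\theta$. Finally,
\[
\widehat m-m=\frac1V\sum_v(\widehat m^{K,v}-m+f_K^v)-\frac1V\sum_v(z_K^v-Ez_K)-Ez_K-f_K^0 .
\]
By convexity, the first term obeys the bound \eqref{eq:samp}. The second is an average of i.i.d.\ centred functions. By Lemma \ref{l:first} its expected squared $L_2$ norm is $\preceq h^2/V$. The last two terms are bounded by Lemma \ref{l:bias} and \eqref{eq:f0}. Since $\|\cdot\|_q\le\|\cdot\|_2$, Theorem \ref{th:1} follows. \qed

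\subsection{Proof of Theorem \ref{th:2}}\label{s:p2}

Condition \ref{c:smooth} was used only in Lemmas \ref{l:first}--\ref{l:bias}, which are not needed here. By the first bound in \eqref{eq:crude}, we may assume that $n$ exceeds any given constant. Note that $(nh^r)^{-1}=h^4$. Until the last paragraph of the proof we condition on $\theta$.

The split points of the tree define a product grid on $[0,1]^d$. Let $\mathcal G$ be the corresponding space from Lemma \ref{l:contr}, and let $\Gamma$ take $\mu$-averages over the boxes of the grid. Since $\mu$ is a product measure, $\Gamma m\in\mathcal G$. Put $e=m-\Gamma m$. Then $\|e\|_\infty\le Ch$.

\begin{lemma}\label{l:grid}
If the first $j$ steps contain $i$ complete sweeps, then $\|f_j-e\|_2\le C(h^2+\gamma^i)$.
\end{lemma}

\begin{proof}
By Lemma \ref{l:dens} we may assume $\|p\|_{C^1}\le C$. For $g\in\mathcal G$, the function $g\,\Gamma p$ is constant on the boxes of the grid. So it is orthogonal to $e$ in $L_2(\mu)$, and
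\[
\Big|\int eg\dd P\Big|=\Big|\int eg\,(p-\Gamma p)\dd\mu\Big|\le Ch^2\|g\|_2 .
\]
Hence the $L_2(P)$ projection $e'$ of $e$ onto $\mathcal G$ satisfies $\|e'\|_2\le Ch^2$. Write $m=(e-e')+(\Gamma m+e')$. The first summand is orthogonal to $\mathcal G$, so every $\Psi_j$ leaves it unchanged. The second lies in $\mathcal G$, and by Lemma \ref{l:contr} each sweep contracts it by the factor $\gamma$.
\end{proof}

To remove the logarithms from \eqref{eq:samp}, we isolate the linear part of the sampling error. Call a leaf \textit{large} if $P(\I)\ge h^{r+1}$, and \textit{small} otherwise. A large leaf has $nP(\I)\ge h^{-3}\ge\Lambda$. Define
\[
\eta_j=\sum_{\I\text{ large}}\frac{P_n(R_j\one_\I)}{P(\I)}\one_\I,\qquad\ell_0=0,\qquad\ell_j=\Psi_j\ell_{j-1}+\eta_j ,
\]
where the sum runs over leaves of step $j$.

\begin{lemma}\label{l:lin}
We have $E\big[\|\widehat m^K-m+f_K-\ell_K\|_2^2\one_\Omega\big]\preceq h^{4+1/r}$.
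\end{lemma}

\begin{proof}
We have $\ell_j=\sum_{j'\le j}\Psi_j\cdots\Psi_{j'+1}\eta_{j'}$. By Lemma \ref{l:stab}, $\ell_j(u)$ is a linear combination of the leaf values of $\eta_1,\dots,\eta_j$, with nonrandom coefficients whose absolute values have sum $\preceq1$. The value on a large leaf $\I$ is centred and has variance $\preceq(nP(\I))^{-1}\le h^3$. So $E\ell_j(u)^2\preceq h^3$ by Minkowski's inequality.

For fixed $j$, write $\ell_j=n^{-1}\sum_i\ell^{(i)}$, where the function $\ell^{(i)}$ is the contribution of observation $i$. These functions are i.i.d.\ and centred. The variance bound above and Lemma \ref{l:stab} give
\begin{equation}\label{eq:ell}
\sup_uE\ell^{(i)}(u)^2\preceq nh^3,\qquad\|\ell^{(i)}\|_\infty\preceq(1+|\varepsilon_i|)\,nh^3 .
\end{equation}
Apply Lemma \ref{l:comp} with $\phi_j=\Delta_j+\ell_j-\ell_{j-1}$, which is constant on the leaves of step $j$. Then $\widetilde m^j=m-f_j+\ell_j$ and $\zeta_j=\widehat\Pi_j(R_j-\ell_j)$. We treat small and large leaves separately.

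Let $\mathcal S_j$ be the union of the small leaves of step $j$. For $q=1$ it is empty, by \eqref{eq:vol}. For $q=2$, \eqref{eq:vol} shows that each $u\in\mathcal S_j$ has $\delta(u_k)\le Ch^{1/r}$ for some $k$. Comparing Lebesgue volumes, we see that there are at most $Ch^{1/r-r}$ small leaves. Thus $P(\mathcal S_j)\le Ch^{1+1/r}$. By \eqref{eq:leaf},
\[
E\|\one_{\mathcal S_j}\widehat\Pi_jR_j\|_n^2+E\|\Delta_j\one_{\mathcal S_j\cap\mathcal E_j}\|_2^2\preceq h^{1/r-r}/n=h^{4+1/r}.
\]
Separating the summand $\ell^{(1)}$ and using \eqref{eq:ell} gives $E[\ell_j(X_1)^2|X_1]\preceq h^6+h^3$. Since $\|\one_{\mathcal S_j}\widehat\Pi_j\ell_j\|_n\le\|\one_{\mathcal S_j}\ell_j\|_n$, it follows that
\[
E\|\one_{\mathcal S_j}\widehat\Pi_j\ell_j\|_n^2+E\|(\ell_j-\ell_{j-1})\one_{\mathcal S_j}\|_2^2\preceq h^3P(\mathcal S_j)\preceq h^{4+1/r}.
\]
On $\Omega$ we have $\mathcal E_j\subseteq\mathcal S_j$. So it only remains to bound $\zeta_j$ on the large leaves.

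Let $\I$ be large. Since $\Pi_j\ell_j=\eta_j$, we have $P_n(R_j\one_\I)=\int_\I\ell_j\dd P$. Therefore, on $\Omega$,
\[
\|\one_\I\zeta_j\|_n^2=\frac{Z_\I^2}{P_n(\I)}\le\frac{2Z_\I^2}{P(\I)},\qquad Z_\I=\int_\I\ell_j\dd(P_n-P).
\]
Write $Z_\I=n^{-2}\sum_{i,i'}W_{ii'}$ with $W_{ii'}=\ell^{(i)}(X_{i'})\one_\I(X_{i'})-\int_\I\ell^{(i)}\dd P$. For $i\ne i'$, this variable is centred given either of the two observations. Terms belonging to different unordered pairs are thus uncorrelated. By \eqref{eq:ell}, the off-diagonal part of $Z_\I$ has second moment at most
\[
2n^{-2}EW_{12}^2\preceq h^3P(\I)/n .
\]
Again by \eqref{eq:ell}, the absolute value of the diagonal part is
\[
\preceq h^3\,n^{-1}\sum_i(1+|\varepsilon_i|)\{\one_\I(X_i)+P(\I)\}.
\]
As $nP(\I)\ge1$, its second moment is $\preceq h^6P(\I)^2$. Summing over the at most $Ch^{-r}$ large leaves gives $\sum_\I EZ_\I^2/P(\I)\preceq h^7+h^6$. This proves the lemma.
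\end{proof}

The bound of Lemma \ref{l:lin} is at most $Ch^4$, since the factor $h^{1/r}$ absorbs the logarithms. For the linear part, we have
\[
E\|\eta_j\|_2^2=\sum_{\I\text{ large}}\frac{E[R_j^2\one_\I(X)]}{nP(\I)}\le Ch^4+h^3\|f_j\|_2^2 .
\]
If step $j$ belongs to sweep $i$, then $\|f_j\|_2\le C(h+\gamma^{i-1})$ by Lemma \ref{l:grid}. Moreover, $\eta_j\in\mathcal G$, and $J-i$ complete sweeps follow step $j$. Lemma \ref{l:contr} and Minkowski's inequality give
\[
\big(E\|\ell_K\|_2^2\big)^{1/2}\le C\sum_{i=1}^J\gamma^{J-i}(h^2+\gamma^{i-1})\le C(h^2+J\gamma^J)\le Ch^2 .
\]
Combining this with Lemmas \ref{l:grid} and \ref{l:lin} and with \eqref{eq:crude}, we obtain
\begin{equation}\label{eq:tree}
E\|\widehat m^K-m+e\|_2^2\le Ch^4,
\end{equation}
uniformly in $\theta$.

It remains to average $e$ over $\theta$. In the original coordinates $x_k=F(u_k)$, the value $\Gamma m(x)$ is the Lebesgue average of $m$ over a box with sides at most $Ch$. Let $\bar x$ be the centre of this box. By Taylor's formula,
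\[
e(x)=\nabla m(x)^\top(x-\bar x)+O(h^2).
\]
If $\delta(u_k)>2h$, the $k$th side has end points $F(u_k-\chi h)$ and $F(u_k+(1-\chi)h)$, where $\chi$ is uniform on $[0,1]$. Then $\bar x_k-x_k=F'(u_k)(1/2-\chi)h+O(h^2)$, which has mean $O(h^2)$. If $\delta(u_k)\le2h$, the side has length at most $Ch^q$, and the set of such points has probability at most $Ch^q$. Hence $\|Ee\|_q\le C(h^2+h^{q+1})\le Ch^2$. Theorem \ref{th:2} now follows from
\[
\widehat m-m=\frac1V\sum_v(\widehat m^{K,v}-m+e^v)-\frac1V\sum_v(e^v-Ee)-Ee .
\]
Indeed, the first term is controlled by \eqref{eq:tree}, and the second has expected squared $L_2$ norm at most $Ch^2/V$. \qed

\subsection{Proof of Theorem \ref{th:3}}

We use the following consequence of the matrix Chernoff inequality of \citet{tropp}, see \citet[Theorem 1]{cohen}. Let $\mathcal G$ be a finite dimensional space with $\|g\|_\infty^2\le N\|g\|_2^2$ for all $g\in\mathcal G$. Then the event
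\[
\Omega'=\big\{\tfrac12\|g\|_2^2\le\|g\|_n^2\le\tfrac32\|g\|_2^2\text{ for all }g\in\mathcal G\big\}
\]
fails with probability at most $2\dim(\mathcal G)\exp(-cn/N)$, where $c>0$ is an absolute constant.

Fix a tree and let $\mathcal G$ be as in Section \ref{s:p2}. For $q=1$ every leaf has probability at least $h^r/C$. The decomposition in Lemma \ref{l:contr} therefore shows that we can take $N=Ch^{-r}$. So $\Omega'$ fails with probability at most $Cn\exp(-h^{-4}/C)$.

Let $D_j$ be the difference between the runs of \eqref{eq:update} started from $\widehat m^0$ and from zero. Then $D_0=\widehat m^0\in\mathcal G$ and $D_j=(I-\widehat\Pi_j)D_{j-1}$. On $\Omega'$, Lemma \ref{l:contr} applies to the empirical inner product and gives
\[
\|D_K\|_2\le\sqrt2\,\gamma^J\|D_0\|_n\le\sqrt2\,\|Y\|_n/n .
\]
Outside $\Omega'$, the argument for \eqref{eq:crude} gives $\|D_K\|_\infty\le(1+K\sqrt n)n^2\|Y\|_n$. Given $\theta$, the event $\Omega'$ depends only on the covariates. Hence $E\|D_K\|_2^2\le Cn^{-2}\le Ch^4$. By convexity the same bound holds for the average over the trees, and the claim follows from Theorem \ref{th:2}. \qed

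\appendix

\section{Example for a Translation Invariant Planted Tree}\label{s:example}

Take any partitions of $(0,1]^{t_j}$, $j=1,\dots,K$, into boxes with sides in $[c_0h,h]$. They may be random, with any joint law, as long as they are independent of the data. Extend them periodically. Then translate all of them by one independent vector that is uniform on $[0,1]^d$. A further translation by $a$ does not change the law of this vector modulo one. Hence Condition \ref{c:stat} holds. If the original partitions arise from recursive binary splits, so do the resulting leaves: one first splits along the boundaries of the periods.

For a concrete scheme, treat the types independently. At the first visit of a type, repeatedly pick a box and one of its sides longer than $h$, and split this side at a uniform point of its middle third. Stop when no such side remains. All sides then lie in $[h/3,h]$. At later visits, keep the partition or make any further data independent splits that leave all sides at least $h/9$. After the random translation, Condition \ref{c:stat} holds with $c_0=1/9$. The partitions of each type are nested, and the random split points of different types are unrelated. By Theorem \ref{th:1}, this forest is rate optimal up to a logarithmic factor for every $r$.

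\end{document}
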